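# CTID: Complex-Time Interpolated Distillation and a Linear Law for the Capacity Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Distillation across a large capacity gap often relies on an intermediate teacher of modest capacity. It has been unclear whether a small intermediate teacher can retain everything that a student could learn from the original. We prove that it can, for every teacher and simultaneously for all bounded $f$-divergences. For any student architecture, an intermediate teacher assembled from $\varepsilon^{-2}$ students reproduces the precision–recall curve of every student to accuracy $\varepsilon$, and this count is optimal up to a constant. For students with $S$ memory states, we construct such a teacher in polynomial time from queries. Its recurrent width is $\tilde O(S/\varepsilon^4)$, independent of the teacher, the vocabulary and the sequence length. The algorithm also returns models of this width that match the best $S$-state student, up to additive error, in total variation, Jensen–Shannon divergence, or Rényi affinity of any interior order. The main idea is to interpolate teacher and student at *complex* times. We show that these guarantees do not extend in full to either KL endpoint.

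## 1 Introduction

**Intermediate teachers are widely used.** Teacher assistants (Mirzadeh et al., 2020) place a smaller network between teacher and student. TAID (Shing et al., 2025) instead interpolates their logits, with the aim of narrowing the capacity gap and balancing mode averaging against mode collapse. Zhang et al. (2025) report that the best teacher size grows roughly linearly with the student size.

**It is not known what they lose.** TAID's target still calls the full teacher. Its theory concerns a regression proxy in which the student can fit every target. A trained assistant is small, but it may discard exactly the part of the teacher that a mode-seeking student would choose. We therefore ask:

> Does every teacher have a replacement, only a constant factor larger than the student, that gives every student the same loss along the whole interpolation path? Can it be found efficiently?

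**Complex time gives an answer.** The TAID interpolation $p^tq^{1-t}$ makes sense for complex $t$. Its total mass on the line $\operatorname{Re}t=1/2$ determines every bounded $f$-divergence. On that line, a finite-state student is a unit vector of low rank. This turns a family of nonlinear comparisons into linear algebra.

Our contributions are as follows:

- We prove a linear law for arbitrary architectures: $\Theta(\varepsilon^{-2})$ students are necessary and sufficient to replace any teacher (Sections 4 and 6).
- We give a polynomial-time construction for finite-state students, with width linear in $S$ and no assumption on the teacher (Sections 3 and 4).
- We obtain distillation with approximation factor one at the same width. We also show that the replacement preserves the sequence-level TAID target (Section 7).
- We prove barriers at both KL endpoints, and for learners that see only teacher-generated text (Section 6).

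## 2 Preliminaries

**Problem setting.** Let $\mathcal X=\Sigma^H$ with $|\Sigma|=V\ge2$. The teacher $p$ is any distribution on $\mathcal X$. The learner may sample from $p$ and evaluate $p(x)$ at any $x$. Either operation takes $H$ next-token queries. We count exact real operations, including elementary functions, eigendecompositions and random draws.

**Distillation objectives.** For $\gamma>0$, define the *overlap*
$$O_\gamma(p,q)=\sum_x\min\{p(x),\gamma q(x)\}.$$
The pairs $(O_\gamma/\gamma,\,O_\gamma)$ form the precision–recall curve of Sajjadi et al. (2018). Mode averaging lowers precision, and mode collapse lowers recall.

An *objective* is a measure $\mu$ on $(0,\infty)$ with $\int\min\{1,\gamma\}\,d\mu=1$. Its *affinity* and *modulus* are
$$A_\mu(p,q)=\int O_\gamma(p,q)\,d\mu(\gamma),\qquad \omega_\mu(\varepsilon)=\int\min\{\gamma,\varepsilon\sqrt\gamma,1\}\,d\mu(\gamma).$$
We have $\omega_\mu(\varepsilon)\ge\varepsilon$ for $\varepsilon\le1$, and $\omega_\mu(\varepsilon)\to0$ as $\varepsilon\to0$.

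Every bounded $f$-divergence is a multiple of $1-A_\mu$, with $\mu$ proportional to $f''$ (see Liese & Vajda, 2006). Total variation has $\omega_\mu=\varepsilon$. The generalized Jensen–Shannon divergence (Agarwal et al., 2024) and the skew KL divergences (Ko et al., 2024) have $\omega_\mu=O(\varepsilon)$ for a fixed mixing weight.

**The interpolation path.** For $0<t<1$, the measure $d\mu=t(1-t)\gamma^{t-2}d\gamma$ gives
$$A_t(p,q)=\sum_xp(x)^tq(x)^{1-t},\qquad \omega_t(\varepsilon)\le\big(1+\ln\tfrac1\varepsilon\big)\,\varepsilon^{2\min\{t,1-t\}}.$$
The bound follows by splitting the integral at $\varepsilon^{2}$ and $\varepsilon^{-2}$.

Thus $A_t$ is the normalizer of the interpolated distribution $p_t\propto p^tq^{1-t}$. With $p_t$ detached, the gradient of $\mathrm{KL}(p_t\|q)$ equals that of the Rényi divergence $D_t=(t-1)^{-1}\ln A_t$ (compare Minka, 2005). After rescaling, the limits $t\to0$ and $t\to1$ are reverse and forward KL. TAID interpolates one token at a time, whereas we work with whole sequences.

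**Students and width.** An *$S$-state student* has a fixed initial state $m_0$, deterministic updates $m_h=\mathrm{next}_h(m_{h-1},x_h)\in[S]$, and probabilities
$$q(x)=\prod_hq_h(x_h\mid m_{h-1}).$$
Examples are $n$-gram models and recurrent networks with $\log_2S$ bits of memory. We allow $\sum_aq_h(a\mid m)\le1$ and write $\mathcal Q_S$ for this class.

A *recurrent unit* of width $D$ is a function $w(x)=\alpha^\top M_H(x_H)\cdots M_1(x_1)\beta$, with complex $D\times D$ matrices and $\sum_x|w(x)|^2=1$. The distribution $|w|^2$ has efficiently computable next-token probabilities. The width of a collection of units is the sum of their widths.

## 3 Proposed method: CTID

### 3.1 Intermediate teachers

**Definition 3.1 (Intermediate teacher).** An intermediate teacher $\tilde p$ is given by a function $P:\mathcal X\times[0,1]\to[0,\infty)$ with $\sum_x\mathbb E_uP(x,u)\le1$, where $u$ is uniform. Its overlaps are
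$$O_\gamma(\tilde p,q)=\sum_x\mathbb E_u\min\{P(x,u),\gamma q(x)\}.$$

Equivalently, $\tilde p$ is an ordinary distribution on sequences followed by one extra symbol $u$, which students emit uniformly at random. Any remaining mass goes to an outcome that students never emit.

The symbol $u$ represents variation in the teacher that no student can resolve. For example, a teacher that is uniform on a random half of $\mathcal X$ is replaced by $P(x,u)=2\cdot\mathbf 1[u<1/2]/|\mathcal X|$.

### 3.2 Interpolation at complex time

Write $z=\frac12+i\theta$, and let $\theta$ have the Cauchy density $1/(2\pi|z|^2)$. Its characteristic function is $r\mapsto e^{-|r|/2}$. With the convention $0^z=0$, it follows that
$$\min\{a,b\}=\mathbb E_\theta\big[a^zb^{1-z}\big]\qquad(a,b\ge0).\tag{1}$$

**Definition 3.2 (Complex-time residual).** The residual of $\tilde p$ at time $z$ is
$$\psi_\theta(x)=p(x)^z-\mathbb E_uP(x,u)^z.$$

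Let $\langle b,\psi\rangle=\sum_x\overline{b(x)}\psi(x)$. Since $1-z=\bar z$, identity (1) gives
$$O_\gamma(p,q)-O_\gamma(\tilde p,q)=\mathbb E_\theta\big[\gamma^{1-z}\langle q^z,\psi_\theta\rangle\big].\tag{2}$$

Fix $q\in\mathcal Q_S$ and a cut after position $h$. For a prefix $y$ and a suffix $v$,
$$q(yv)^z=q(y)^z\,q(v\mid m_h(y))^z.$$
Hence the prefix-by-suffix matrix of $q^z$ has rank at most $S$. Also $\|q^z\|\le1$. It therefore suffices to make the residual nearly orthogonal to all low-rank vectors, on average over $\theta$.

### 3.3 Adaptive update

CTID draws complex times and searches for a recurrent unit correlated with the residual. Each unit that it finds corrects the intermediate teacher. It also tests its own proposed student against the real teacher, and makes a correction if that student has been overrated. A squared-distance potential bounds the number of corrections. Appendix A gives the algorithm.

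## 4 Theoretical analysis

Call $\tilde p$ *$\varepsilon$-faithful* for a class $\mathcal Q$ if
$$|O_\gamma(p,q)-O_\gamma(\tilde p,q)|\le\varepsilon\sqrt\gamma\qquad\text{for all }q\in\mathcal Q,\ \gamma>0.$$
Both overlaps lie in $[0,\min\{1,\gamma\}]$. A faithful teacher therefore satisfies
$$|A_\mu(p,q)-A_\mu(\tilde p,q)|\le\omega_\mu(\varepsilon)\qquad\text{for all }q\in\mathcal Q\text{ and all objectives }\mu.\tag{3}$$

**Theorem 4.1 (Linear law, informally).** For any teacher and any student class, some $\varepsilon$-faithful teacher is computed from at most $\varepsilon^{-2}$ students.

**Theorem 4.2 (Efficient construction, informally).** For any teacher, CTID finds in polynomial time an $\varepsilon$-faithful teacher for $\mathcal Q_S$ of width $\tilde O(S/\varepsilon^4)$. For each requested objective, it also finds a model on the same units that is within $9\omega_\mu(\varepsilon)$ of the best $S$-state student.

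Theorem 4.1 applies, for example, to transformers with a fixed parameter count, but it is an existence statement. Theorem 4.2 is our main result. It needs neither an optimization oracle nor knowledge of the best student's state transitions. Formal statements and proofs are in Appendix B.

## 5 Related works

**Distillation with guarantees.** Kakade et al. (2023) and Liu & Moitra (2025) learn hidden Markov and low-rank models from queries when the teacher itself has that form. Golowich et al. (2025) allow approximately low logit rank, with the approximation error multiplied by polynomial factors. Their classes are richer than $\mathcal Q_S$, but they do not cover arbitrary teachers.

Under misspecification, Rohatgi et al. (2025) prove an $\Omega(H)$ barrier for a class of next-token learners. They and Liu, Wei & Zimmert (2026) obtain constant factors in squared Hellinger distance by searching over the student class. Theorem 4.2 gives factor one for $\mathcal Q_S$ in polynomial time, and for a much larger family of divergences.

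**Low-rank compression.** Bakshi et al. (2024) learn matrix product states agnostically, with width polynomial in the length. Cedillo Vayson de Pradenne & Cotler (2026, Theorem 2.4) remove the length dependence by a shrinking sweep related to Frequent Directions (Liberty, 2013).

This is the closest earlier work. Lemma B.4 is their sweep, adapted to sampled Gram matrices with an estimator in the style of Kushilevitz & Mansour (1993). Applied to $\sqrt p$, their result already preserves $A_{1/2}$, using a signed tensor that is not a distribution. Our contribution is to reach all bounded divergences at once, from classical queries, with a nonnegative teacher.

**Regularity and indistinguishability.** The potential argument follows Frieze & Kannan (1999) and Trevisan et al. (2009). We apply it to the region under the graph of a density, which removes the need for a reference distribution. Randomized simulation is in the spirit of Dwork et al. (2021), and testing one's own best response follows Gopalan et al. (2023). Identity (1) is the feature map of the intersection kernel (Vedaldi & Zisserman, 2012). What we exploit is that this map preserves the rank of a finite-state student.

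## 6 Analysis of limits

The *LPN assumption* states that no polynomial-time algorithm distinguishes, with constant advantage, uniform pairs from pairs $(a,\langle a,k\rangle\oplus e)$. Here $a$ and the secret $k$ are uniform in $\{0,1\}^n$, and $e\sim\mathrm{Ber}(1/4)$. Parts (iii) and (iv) concern learners whose output probabilities can be efficiently computed to inverse-polynomial relative accuracy, as ours can.

**Proposition 6.1.**

(i) *Size.* Let $\varepsilon\le1/4$, $H\ge3$ and $V\ge S/\varepsilon^2$. Some teachers require $\Omega(\varepsilon^{-2}SH\log V)$ bits to describe an $\varepsilon$-faithful teacher for $\mathcal Q_S$. The number of students in Theorem 4.1 is optimal up to a constant.

(ii) *Reverse KL.* Suppose a summary of $p$ determines $\mathrm{KL}(q\|p)$ to within $0.1$ for every two-state student whose loss is at most $1$. In the worst case it needs $2^{\Omega(H)}$ bits.

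(iii) *Forward KL.* Under LPN, no learner running in time $\mathrm{poly}(H,1/\varepsilon)$ comes within $\varepsilon$ of the best three-state student in forward KL. This holds even when the optimum is at most $1$.

(iv) *Queries.* Under LPN, no polynomial-time learner that sees only teacher samples, with the logits along them, comes within $0.1$ of the best two-state student in total variation.

The proof is in Appendix C.

## 7 Application to interpolated distillation

**Distillation with factor one.** Taking $\mu$ to be a point mass at $1$, Theorem 4.2 gives
$$\mathrm{TV}(p,\hat q)\le\min_q\mathrm{TV}(p,q)+9\varepsilon,$$
where $q$ ranges over $S$-state distributions. For fixed $t\in(0,1)$, suppose that the best Rényi divergence is $L$. The bound on $\omega_t$ then gives $D_t(p\|\hat q)\le L+\Delta$ at width $S\cdot\mathrm{poly}(e^L/\Delta)$, for any $\Delta\in(0,1)$.

**Preserving the TAID target.** Define $\tilde p_t(x)\propto\mathbb E_u[P(x,u)^t]\,q(x)^{1-t}$.

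**Corollary 7.1.** Let $\tilde p$ be $\varepsilon$-faithful for $\mathcal Q_S$, and let $q\in\mathcal Q_S$ satisfy $A_t(p,q)>\omega_t(\varepsilon)$. At every position $h$, the laws of $(m_{h-1},x_h)$ under $p_t$ and $\tilde p_t$ are within $2\omega_t(\varepsilon)/A_t(p,q)$ in total variation.

*Proof.* Let $E$ be a set of state–token pairs. Setting $q_h(a\mid m)=0$ for $(m,a)\notin E$ gives another member of $\mathcal Q_S$. By (3), the two unnormalized masses of $E$ differ by at most $\omega_t(\varepsilon)$. So do the two normalizers. Dividing gives the bound. ∎

These laws determine the sequence-level TAID gradient with respect to the student's logits.

## 8 Conclusion

For bounded sequence-level objectives, every teacher is equivalent, to fixed accuracy, to one that is a constant factor larger than its students. For finite-state students, such a teacher and near-optimal distilled models can be computed in polynomial time, at a width that does not grow with the sequence length.

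The guarantees are additive, so they are informative only when some student has non-negligible overlap with the teacher. The distilled models lie outside $\mathcal Q_S$ and are sampled by rejection. We do not analyze gradient descent on TAID's token-level loss. We also do not know whether the efficient construction extends to general hidden Markov students, whose complex powers need not have low rank.

## Appendix A: CTID algorithm

Fix $\varepsilon\in(0,1/4]$. Let $\delta\in(0,1)$ solve $\delta\ln(9/\delta)=\varepsilon/2$, and put $\kappa=\delta/32$. Let $J$ be the least integer for which $R:=(1+\kappa)^{J/2}\ge192/\delta$. Set
$$\eta=\frac{\delta}{16\sqrt{\ln R}},\qquad K=\lceil2/\eta^2\rceil,\qquad B=(K+1)R^2,\qquad N=\Big\lceil\frac4\varepsilon\ln\big(200(K+1)\big)\Big\rceil.$$
Let $\Gamma=\{\varepsilon^2(1+\varepsilon)^j:j\ge0\}\cap[\varepsilon^2,\varepsilon^{-2}]$. The profile $W$, the indicators $Y_f$ and the subroutines are defined in Appendix B.

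**Algorithm 1.** The input is $S$, $\varepsilon$ and a finite list of objectives.

1. Set $W=0$. Start the list of units with $w_0\equiv V^{-H/2}$. Throughout, $\nu$ denotes the average of $|w_k|^2$ over this list.
2. *Complex-time test.* Draw $N$ values of $\theta$. For each one with $\delta|z|<2$, apply Lemma B.4 to $\psi_\theta$ with $\rho=\delta|z|$. If some call returns a unit $w$, append it to the list, form $g$ by Lemma B.5, and go to step 5.
3. *Self-test.* For each objective $\mu$, compute $c_\mu$ by Lemma B.6. For each $\gamma\in\Gamma$, estimate $O_\gamma(\tilde p,c_\mu)-O_\gamma(p,c_\mu)$ to within $\varepsilon\sqrt\gamma/4$. If some estimate is at least $\varepsilon\sqrt\gamma/2$, set $g=-Y_{\gamma c_\mu}/\sqrt\gamma$ and go to step 5.
4. Output $\tilde p$ and the distributions $\hat q_\mu\propto(1-\varepsilon)c_\mu+\varepsilon\nu$, and stop.
5. Update $W$ along $g$ by Lemma B.3, with $\xi=\eta^2/4$, and return to step 2. Abort if more than $K$ updates are requested.

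## Appendix B: Theoretical analysis of intermediate teachers

### B.1 Analysis model

We work in the real Hilbert space $L^2(\mathcal X\times[0,\infty))$, with counting measure times Lebesgue measure. For $f:\mathcal X\to[0,\infty)$, let $Y_f(x,s)=\mathbf 1[s<f(x)]$. Then
$$\langle Y_f,Y_{f'}\rangle=\sum_x\min\{f(x),f'(x)\}.$$

A *profile* is a function $W(x,s)\in[0,1]$ that is nonincreasing in $s$ and satisfies
$$\operatorname{mass}(W):=\sum_x\int W(x,s)\,ds\le1.$$
It defines an intermediate teacher by $P(x,u)=\operatorname{Leb}\{s:W(x,s)>u\}$. We have $\mathbb E_uY_{P(\cdot,u)}=W$ almost everywhere, so
$$O_\gamma(p,q)-O_\gamma(\tilde p,q)=\langle Y_p-W,\,Y_{\gamma q}\rangle.\tag{4}$$

For $\psi:\mathcal X\to\mathbb C$, let $\|\psi\|_{(S)}$ be the supremum of $|\langle b,\psi\rangle|$ over all $b$ with $\|b\|\le1$ and rank at most $S$ at every cut.

### B.2 Formal theoretical statements

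**Theorem B.1.** Let $\mathcal Q$ be any class of distributions on $\mathcal X$, and let $p$ be any teacher. There are $k\le\varepsilon^{-2}$ students $q_j\in\mathcal Q$, scalars $\gamma_j\le\varepsilon^{-2}$, and an $\varepsilon$-faithful teacher with
$$P(x,u)\in\{0,\gamma_1q_1(x),\dots,\gamma_kq_k(x)\}.$$
The value $P(x,u)$ is computed from $u$, the numbers $q_j(x)$ and $3k$ constants in $\mathrm{poly}(k)$ operations.

**Theorem B.2.** Let $p$ be any teacher. Algorithm 1 runs in time polynomial in $S,H,V,1/\varepsilon$ and the number of objectives. With probability at least $0.99$, the following hold.

(a) The teacher $\tilde p$ is $\varepsilon$-faithful for $\mathcal Q_S$.

(b) For each listed objective,
$$A_\mu(p,\hat q_\mu)\ge\sup_{q\in\mathcal Q_S}A_\mu(p,q)-9\omega_\mu(\varepsilon).$$

(c) The units have total width $O\big(S\varepsilon^{-4}\log^5(1/\varepsilon)\big)$. The values $P(x,u)$ and the unnormalized $\hat q_\mu(x)$ are computed from $u$ and the scalars $w_k(x)$ with $\mathrm{poly}(1/\varepsilon)$ constants and operations. Moreover $P\le B\nu$, and each $\hat q_\mu$ is sampled exactly using an expected $\mathrm{poly}(1/\varepsilon)$ draws from $\nu$. None of these computations calls the teacher.

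An objective is supplied through its masses on the intervals into which $\Gamma$ divides $[\varepsilon^2,\varepsilon^{-2}]$.

### B.3 Proofs

**Lemma B.3 (Update).** Let $W$ be a profile. Suppose that $\|g\|\le1$ and $\langle g,Y_p-W\rangle\ge\eta$, and that $W(x,\cdot)$ and $g(x,\cdot)$ are compactly supported step functions.

For each $x$, let $W'(x,\cdot)$ be the $L^2$ projection of $(W+\eta g)(x,\cdot)$ onto the nonincreasing $[0,1]$-valued functions. Choose $\sigma\in[0,1]$ so that $W''=(W'-\sigma)_+$ has mass at most $1$, and has mass at least $1-\xi$ if $\sigma>0$. Then $W''$ is a profile and
$$\|W''-Y_p\|^2\le\|W-Y_p\|^2-\eta^2+2\xi.$$
The function $W''(x,\cdot)$ jumps only where $W$ or $g$ does. It vanishes on any half-line on which $W+\eta g\le0$.

*Proof.* Expanding the square gives
$$\|W+\eta g-Y_p\|^2\le\|W-Y_p\|^2-\eta^2.$$
The projection is onto a closed convex set containing $Y_p(x,\cdot)$, so it does not increase the distance.

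Let $d=W'-W''=\min\{W',\sigma\}$. Then $\langle d,W''\rangle=\sigma\operatorname{mass}(W'')$ and $\langle d,Y_p\rangle\le\sigma$. Hence
$$\|W'-Y_p\|^2-\|W''-Y_p\|^2=2\langle d,W''-Y_p\rangle+\|d\|^2\ge-2\xi.$$

Averaging a feasible function over each step of $W+\eta g$ preserves feasibility and does not increase its distance to $W+\eta g$. The same holds for setting it to zero on a half-line where $W+\eta g\le0$. Uniqueness of the projection gives the last two claims. In particular, the projection is a finite isotonic regression. ∎

**Proof of Theorem B.1.** Start from $W=0$, so that $\|W-Y_p\|^2=1$. Suppose some pair $(q,\gamma)$ violates faithfulness. Then $\gamma<\varepsilon^{-2}$, because overlaps lie in $[0,1]$. By (4), one of $g=\pm Y_{\gamma q}/\sqrt\gamma$ satisfies Lemma B.3 with $\eta=\varepsilon$.

The mass is continuous in $\sigma$, so we may take $\xi=0$. Each update lowers the squared distance by at least $\varepsilon^2$, so the process stops within $\varepsilon^{-2}$ updates. The final profile jumps only at the points $\gamma_jq_j(x)$. It is recomputed at any $x$ by replaying the updates, each of which stores $\gamma_j$, a sign and $\sigma$. ∎

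**Lemma B.4 (Finding a correlated unit).** Let $\|\psi\|\le2$ and $|\psi|^2\le B'\pi$ for a distribution $\pi$. Suppose we can evaluate $\psi$ and $\pi$ and sample from $\pi$. In time $\mathrm{poly}(S,H,V,B',1/\rho,1/\beta)$, with probability at least $1-\beta$, one can either

- correctly report that $\|\psi\|_{(S)}\le\rho$, or
- return a unit $w$ of width $D=\lceil96S/\rho^2\rceil$ with $\operatorname{Re}\langle w,\psi\rangle\ge\rho/4$.

*Proof.* **The sweep.** We construct contractions $Z_h:\mathbb C^{\Sigma^h}\to\mathbb C^D$, starting with $Z_0:1\mapsto e_1$. For $f:\mathcal X\to\mathbb C$, let $f^{[h]}$ be its matrix at cut $h$. Put
$$T_hf=(Z_{h-1}\otimes I_V)f^{[h]},\qquad G_h=(T_h\psi)(T_h\psi)^*.$$
Suppose we have $\hat G_h\succeq0$ with $\|\hat G_h-G_h\|_{\rm op}\le\zeta:=1/(HDV)$. Let $\tau_h$ be its $(D+1)$-st largest eigenvalue.

Let $E_h$ have the same eigenvectors as $\hat G_h$. An eigenvalue $\ell$ is replaced by $1$ if $\ell\le\tau_h$, and by $\tau_h/\ell$ otherwise. Then $0\preceq E_h\preceq I$, and $I-E_h$ has rank at most $D$. Write $I-E_h=C_h^*C_h$, where $C_h$ has $D$ rows, and set $Z_h=C_h(Z_{h-1}\otimes I_V)$.

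**Its error.** The matrix $T_hf$ is a reshaping of $Z_{h-1}f^{[h-1]}$. Telescoping therefore gives, for all $b$ and $f$,
$$\langle b,f\rangle=\langle Z_Hb,Z_Hf\rangle+\sum_{h=1}^H\big\langle E_h^{1/2}T_hb,\;E_h^{1/2}T_hf\big\rangle_F.\tag{5}$$
The eigenvalues of $E_h^{1/2}\hat G_hE_h^{1/2}$ are the numbers $\min\{\ell,\tau_h\}$. Consequently
$$\|E_h^{1/2}T_h\psi\|_{\rm op}^2\le\tau_h+\zeta,\qquad \operatorname{tr}(E_hG_h)\ge D\tau_h-DV\zeta.$$
Taking $b=f=\psi$ in (5) shows that $\sum_h\operatorname{tr}(E_hG_h)\le4$. Thus $\sum_h(\tau_h+\zeta)\le6/D$.

Now let $\|b\|\le1$, with rank at most $S$ at every cut, and set $b_h=\|E_h^{1/2}T_hb\|_F$. By (5), $\sum_hb_h^2\le1$. The nuclear norm of $E_h^{1/2}T_hb$ is at most $\sqrt S\,b_h$. Applying (5) with $f=\psi$, followed by Cauchy–Schwarz, gives
$$\|\psi\|_{(S)}\le\|Z_H\psi\|+\sqrt{6S/D}\le\|Z_H\psi\|+\rho/4.\tag{6}$$

**The decision.** Compute $\hat r$ with $\|\hat r-Z_H\psi\|\le\rho/4$. If $\|\hat r\|\le\rho/2$, then (6) justifies the report. Otherwise return $w=Z_H^*\hat r/\|Z_H^*\hat r\|$, which is a unit of width $D$. Its correlation is as claimed, because
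$$\operatorname{Re}\langle Z_H^*\hat r,\psi\rangle\ge\|\hat r\|\,\rho/4\qquad\text{and}\qquad\|Z_H^*\hat r\|\le\|\hat r\|.$$

**The estimates.** Let $r(y)$, for $y\in\Sigma^h$, be the columns of $Z_{h-1}\otimes I_V$. Put $F=\sum_y\|r(y)\|^2\le DV$. If $F=0$, then $G_h=0$. Otherwise let $\chi(y)=\|r(y)\|^2/F$.

The vector $r(y)$ is a product of matrices $M_j(y_j)$. The backward recursion $Q\mapsto\sum_aM_j(a)^*QM_j(a)$ therefore computes $F$ and all next-token probabilities of $\chi$. The same recursion normalizes $w$.

Draw $yv\sim\pi$ and, independently, $y'\sim\chi$. The matrix
$$\frac{\psi(yv)\,\overline{\psi(y'v)}}{\pi(yv)\,\chi(y')}\;r(y)r(y')^*$$
has mean $G_h$. Its expected squared Frobenius norm is at most
$$B'F\sum_y\|r(y)\|^2\sum_{y',v}|\psi(y'v)|^2\le4B'F^2.$$
By Chebyshev's inequality, a polynomial number of samples gives Frobenius error at most $\zeta$. Projecting onto the positive semidefinite cone does not increase this error.

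Similarly, for $x\sim\pi$, the vector $\psi(x)Z_He_x/\pi(x)$ has mean $Z_H\psi$ and second moment at most $B'D$. A union bound over the $H+1$ estimates completes the proof. ∎

The next lemma converts correlation at a single complex time into progress in the profile space.

**Lemma B.5 (From a unit to an update).** Let $W$ be a profile, and let $w$ be a unit with $\operatorname{Re}\langle w,\psi_\theta\rangle\ge\delta|z|/4$. There is a function $g$ with $\|g\|\le1$ and $\langle g,Y_p-W\rangle\ge\eta$. Each $g(x,\cdot)$ is a step function computed from $w(x)$ and $\theta$. It has at most $2J+1$ jumps and vanishes for $s\ge R^2|w(x)|^2$.

*Proof.* Fix $x$ and abbreviate $w=w(x)$. If $w=0$, set $g_0(x,\cdot)=0$. Otherwise define
$$f_x(a)=\operatorname{Re}(\bar w\,a^z),\qquad s_j=|w|^2(1+\kappa)^j\quad(-J\le j\le J).$$
Let $g_0(x,\cdot)$ equal the average of $f_x'$ on each interval $[s_j,s_{j+1})$, and zero elsewhere. Since $|f_x'(a)|\le|z||w|a^{-1/2}$, Jensen's inequality gives
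$$\int g_0(x,s)^2\,ds\le4|z|^2|w|^2\ln R.$$
Hence $\|g_0\|\le2|z|\sqrt{\ln R}$.

Let $\tilde f_x(a)=\int_0^ag_0(x,s)\,ds$. We claim that, for all $a\ge0$,
$$|\tilde f_x(a)-f_x(a)|\le\frac{|w|^2}R+\kappa|z||w|\sqrt a+\frac{2a}R.\tag{7}$$
There are three cases.

- If $a\le s_{-J}$, then $\tilde f_x(a)=0$ and $|f_x(a)|\le|w|^2/R$.
- If $s_j\le a<s_{j+1}$, then $\tilde f_x+f_x(s_{-J})$ is the linear interpolant of $f_x$ on that interval. It differs from $f_x(a)$ by at most $|z||w|s_j^{-1/2}\cdot\kappa s_j\le\kappa|z||w|\sqrt a$.
- If $a\ge s_J$, then $\tilde f_x(a)=f_x(s_J)-f_x(s_{-J})$. Here $|w|\le\sqrt a/R$, so $|f_x(s_J)|+|f_x(a)|\le2a/R$.

Sum (7) over $x$ with $a=p(x)$. By Cauchy–Schwarz, the total is at most $3/R+\kappa|z|$. The same bound holds in expectation with $a=P(x,u)$. Therefore
$$\langle g_0,Y_p-W\rangle=\sum_x\big[\tilde f_x(p(x))-\mathbb E_u\tilde f_x(P(x,u))\big]\ge\frac{\delta|z|}4-\frac6R-2\kappa|z|\ge\frac{\delta|z|}8.$$
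The last step uses $|z|\ge1/2$. Take $g=g_0/(2|z|\sqrt{\ln R})$. ∎

For an objective $\mu$, obtain $\mu'$ by discarding the mass outside $[\varepsilon^2,\varepsilon^{-2}]$ and rounding the rest down to $\Gamma$. If $\gamma'\le\gamma\le(1+\varepsilon)\gamma'$, then
$$0\le O_\gamma-O_{\gamma'}\le\varepsilon O_{\gamma'}\le\varepsilon\sqrt\gamma.$$
Outside the interval, $O_\gamma\le\min\{1,\gamma\}\le\varepsilon\sqrt\gamma$. For arguments of mass at most one, it follows that
$$0\le A_\mu-A_{\mu'}\le\omega_\mu(\varepsilon),\qquad\int\varepsilon\sqrt\gamma\,d\mu'\le\omega_\mu(\varepsilon).\tag{8}$$

**Lemma B.6 (Best response).** Suppose each $W(x,\cdot)$ is an explicit step function with $\mathrm{poly}(1/\varepsilon)$ jumps, and $P\le B\nu$. From polynomially many samples of $\nu$ one can, with high probability, compute a function $c$ with $0\le c\le B\varepsilon^{-2}\nu$ and $\sum_xc(x)\le1$ such that
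$$A_{\mu'}(\tilde p,c)\ge A^*-5\varepsilon.$$
Here $A^*\le1$ is the supremum of $A_{\mu'}(\tilde p,\cdot)$ over all nonnegative functions of mass at most one.

*Proof.* Define
$$F_x(a)=\int\mathbb E_u\min\{P(x,u),\gamma a\}\,d\mu'(\gamma).$$
This function is concave and piecewise linear. It vanishes at zero and is constant beyond $B\varepsilon^{-2}\nu(x)$.

For $\lambda\in\{\varepsilon,2\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon\}$, let $c_\lambda(x)$ be the smallest maximizer of $F_x(a)-\lambda a$. Put $a_\lambda=\sum_xF_x(c_\lambda(x))$ and $n_\lambda=\sum_xc_\lambda(x)$. Pointwise optimality gives
$$a_\lambda-\lambda n_\lambda\ge A^*-\lambda.$$

Consider convex combinations of these candidates and the zero function. Maximize the average of $a_\lambda$ subject to the average of $n_\lambda$ being at most $1$. By linear programming duality, the optimum is
$$\min_{\ell\ge0}\Big[\ell+\max\big\{0,\ \max_\lambda(a_\lambda-\ell n_\lambda)\big\}\Big].$$
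This is at least $A^*-\varepsilon$. For $\ell\ge1$, use the zero candidate. For $\ell<1$, use a grid point $\lambda\in[\ell,\ell+\varepsilon]$.

Each $a_\lambda$ and $n_\lambda$ is the mean under $\nu$ of a variable in $[0,B\varepsilon^{-2}]$. Estimate them to within $\varepsilon$, and solve the estimated program with mass bound $1+\varepsilon$. The resulting combination has true mass at most $1+2\varepsilon$. By concavity, its true value is at least $A^*-3\varepsilon$. Dividing it by $1+2\varepsilon$ loses at most another $2\varepsilon$. ∎

**Proof of Theorem B.2.**

*Implementation.* Updates from step 3 are nonpositive. By Lemmas B.3 and B.5 and induction,
$$W(x,s)=0\qquad\text{whenever }s\ge R^2\sum_k|w_k(x)|^2.$$
There are at most $K+1$ units, so $P\le B\nu$. Each $W(x,\cdot)$ has at most $K(2J+1)$ jumps. It is computed from the scalars $w_k(x)$ by replaying the updates in order. This includes the updates from step 3, because $c_\mu(x)$ depends only on the current $W(x,\cdot)$ and stored constants.

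We can therefore evaluate $\psi_\theta$. Jensen's inequality gives $\|\psi_\theta\|\le2$. Also
$$|\psi_\theta|^2\le2p+2B\nu\le4B\pi,\qquad\text{where }\pi=(p+\nu)/2.$$
So Lemma B.4 applies. The quantities in step 3 are means under $\nu$ of polynomially bounded variables.

It remains to choose $\sigma$. The map $\sigma\mapsto\operatorname{mass}((W'-\sigma)_+)$ is nonincreasing and $B$-Lipschitz. Each of its values is the mean under $\nu$ of a variable in $[0,B]$. Estimate it to within $\xi/4$ on a grid of $[0,1]$ that contains both endpoints and has spacing at most $\xi/(2B)$. Take the first grid point whose estimate is at most $1-\xi/4$. The true mass there is at most $1$. If $\sigma>0$, comparison with the preceding grid point shows that it is at least $1-\xi$.

There are polynomially many estimates and subroutine calls. Polynomial sample sizes make all of them correct except with probability $1/200$. Assume from now on that they are.

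*Termination and width.* An update from step 2 satisfies Lemma B.3 by Lemma B.5. For an update from step 3, we have $\|g\|\le1$, and (4) gives $\langle g,Y_p-W\rangle\ge\varepsilon/4\ge\eta$. Every update therefore lowers $\|W-Y_p\|^2$ by at least $\eta^2/2$. This quantity starts at $1$, so at most $K$ updates occur.

We have $K=O(\varepsilon^{-2}\log^3(1/\varepsilon))$. Since $\rho\ge\delta/2$, each unit has width $O(S\varepsilon^{-2}\log^2(1/\varepsilon))$. The function $(1-\varepsilon)c_\mu+\varepsilon\nu$ has mass at least $\varepsilon$ and is at most $B\varepsilon^{-2}\nu$. Rejection sampling thus takes at most $B\varepsilon^{-3}$ expected draws. This proves (c).

*Faithfulness.* Call $\theta$ bad if $\|\psi_\theta\|_{(S)}>\delta|z|$. A bad $\theta$ has $\delta|z|<2$, and it forces Lemma B.4 to return a unit.

If the bad set has probability greater than $\varepsilon/4$ in some round, all $N$ draws miss it with probability at most $1/(200(K+1))$. So, except with probability $1/200$, the bad set of the final round has probability at most $\varepsilon/4$.

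Splitting the integral at $|\theta|=2/\delta$ gives
$$\mathbb E_\theta\min\{2,\delta|z|\}\le\frac\delta\pi\Big(\ln\frac9\delta+1\Big)\le\frac\varepsilon2,$$
where $\pi$ is now the circle constant. Hence
$$\mathbb E_\theta\|\psi_\theta\|_{(S)}\le\frac\varepsilon2+2\cdot\frac\varepsilon4=\varepsilon.$$
For $q\in\mathcal Q_S$, Section 3.2 shows that $|\langle q^z,\psi_\theta\rangle|\le\|\psi_\theta\|_{(S)}$. Since $|\gamma^{1-z}|=\sqrt\gamma$, equation (2) proves (a).

*The distilled models.* Write $\omega=\omega_\mu(\varepsilon)$ and $c=c_\mu$. The final self-test passed, so
$$O_\gamma(p,c)\ge O_\gamma(\tilde p,c)-\varepsilon\sqrt\gamma\qquad\text{for all }\gamma\in\Gamma.$$
Also $\hat q_\mu\ge(1-\varepsilon)c$. For any $q\in\mathcal Q_S$,
$$\begin{aligned}
A_\mu(p,\hat q_\mu)&\ge A_{\mu'}(p,c)-\varepsilon\\
&\ge A_{\mu'}(\tilde p,c)-\omega-\varepsilon&&\text{by the self-test and (8)}\\
&\ge A_{\mu'}(\tilde p,q)-\omega-6\varepsilon&&\text{by Lemma B.6}\\
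&\ge A_{\mu'}(p,q)-2\omega-6\varepsilon&&\text{by (a) and (8)}\\
&\ge A_\mu(p,q)-3\omega-6\varepsilon&&\text{by (8).}
\end{aligned}$$
Since $\varepsilon\le\omega$, this proves (b). ∎

## Appendix C: Proof of Proposition 6.1

**(i)** Let $n=\lfloor S/(5\varepsilon^2)\rfloor\ge3S$. For strings $v_1,\dots,v_n\in\Sigma^{H-1}$, take the teacher that is uniform on the $n$ sequences $(j,v_j)$.

Suppose two such teachers differ at $S$ or more indices. Let $q\in\mathcal Q_S$ be uniform on $S$ sequences that belong only to the first. At $\gamma=S/n$, the two overlaps are $\gamma$ and $0$. Since $\gamma>2\varepsilon\sqrt\gamma$, no intermediate teacher is faithful to both.

One description therefore serves at most $2^nV^{(H-1)S}$ of the $V^{(H-1)n}$ teachers. The logarithm of the number of descriptions needed is at least
$$(n-S)(H-1)\log_2V-n=\Omega(\varepsilon^{-2}SH\log V).$$

For the second claim, let $\mathcal Q$ consist of the uniform distributions on $S$ sequences. A teacher of the form in Theorem B.1 is supported on at most $kS$ sequences. By the same test, it must contain all but $S-1$ of the teacher's sequences. Thus $k>n/S-1=\Omega(\varepsilon^{-2})$.

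**(ii)** Let $V=2$, and fix a set $\mathcal X_0$ of $2^{\lfloor H/2\rfloor}$ strings. For $E\subseteq\mathcal X_0$, let $p_E$ be proportional to $2^{-H}$ on $E$ and to $1$ elsewhere. For $y\in\mathcal X_0$, let $q_y$ output $y$ with probability $1/(2H)$ and a uniform string otherwise. This student needs two states, which record whether the prefix agrees with $y$. Then
$$\mathrm{KL}(q_y\|p_E)=\mathrm{KL}(q_y\|\mathrm{Unif})+\tfrac{\ln2}2\,\mathbf 1[y\in E]+o(1).$$
The first term does not depend on $E$, and it is at most $(\ln2)/2$ by convexity. For large $H$, all these losses are below $1$, and their values to within $0.1$ determine $E$. This requires $|\mathcal X_0|$ bits.

The last two parts adapt the noisy-parity reduction of Kearns et al. (1994).

**(iii)** Take a table of independent challenge pairs $(a_j,b_j)$ indexed by $j\in\{0,1\}^n$. With probability $1-1/n$, the teacher emits all zeros. Otherwise it emits $(1,j,a_j,b_j)$ for a uniform $j$. All queries can be simulated by filling in the table as needed.

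Run the learner with $\varepsilon=0.01/n$. Let $q'$ mix its output with the uniform distribution, giving the latter weight $\varepsilon$.

In the parity case, a three-state student emits a uniform $j$, a uniform $a$ and a noisy parity. With high probability its loss is $\ln2+(h_0+o(1))/n$, where $h_0<0.563$ is the entropy of $\mathrm{Ber}(1/4)$. If the learner succeeds, then
$$\mathrm{KL}(p\|q')\le\ln2+0.59/n.$$

In the uniform case, the chain rule gives
$$\mathrm{KL}(p\|q')\ge\frac1n\,\mathbb E_j\big[-\ln q'(a_j,b_j\mid1,j)\big].$$
Given the learner's transcript, the unqueried terms are independent, lie in $[0,O(n)]$, and have mean at least $(n+1)\ln2$. Only polynomially many terms were queried. By Hoeffding's inequality, with high probability,
$$\mathrm{KL}(p\|q')\ge\ln2+0.69/n.$$

Finally, $|\ln(p/q')|=O(n)$ on the support of $p$. Polynomially many samples therefore distinguish the two cases, contradicting LPN.

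**(iv)** The teacher emits $(a,f(a))$ for a uniform $a\in\{0,1\}^n$. The labels $f(a)$ are fixed independently, either as noisy parities or as uniform bits. Along a teacher sample, the next-token distributions reveal nothing beyond the sample itself. Up to negligible collisions, challenge pairs therefore simulate the learner's data.

In the parity case, the two-state noiseless parity student has $O_1=3/4\pm o(1)$. A successful learner has $O_1(p,\hat q)\ge0.65-o(1)$.

In the uniform case, an unseen $a$ contributes at most $\frac12[\hat q(a,0)+\hat q(a,1)]$ to the overlap in expectation. These contributions are independent and at most $2^{-n}$. Thus $O_1(p,\hat q)\le1/2+o(1)$ with high probability.

Estimating $O_1(p,\hat q)=\mathbb E_p\min\{1,\hat q/p\}$ on fresh pairs distinguishes the two cases, again contradicting LPN. ∎
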